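# Concentration Bounds for Adaptive Control by a Single Change of Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*— This note gives a short proof of Rantzer's finite time bounds on the least squares estimation error in a first order system under arbitrary feedback. One substitution expands volume by $(1+\rho^2)^{t/2}$ and shortens every noise vector that produces an error above $\rho$. No exponential moments, conditional expectations or Gaussian integrals are needed. The published statement requires two corrections, one to a time index and one to the noise assumption, and counterexamples are given for both. The corrected theorem is proved with the original constants, for Gaussian noise and for every other radially nonincreasing noise density. A shorter proof of the accompanying regret bound, with a better constant, is also given.**

## I. INTRODUCTION

For a scalar system with one unknown parameter, Rantzer [1, Theorem 4] gave the bound $2(1+\rho^2)^{-t/2}$ on the probability that the least squares error exceeds $\rho$, whatever the feedback law. His proof starts from a Chernoff bound and estimates the exponential moment by a backward recursion. Each step completes a square, applies a formula for the exponential moment of a noncentral square, and completes another square.

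Related work treats the system without control. Bercu and Touati [2, Corollary 5.2] had obtained a smaller exponent from an exponential martingale and Hölder's inequality, following de la Peña [3]. Bounds that depend on the parameter are found in [4], [5] and [6]. Of these, Tian and Kostina [6] come closest: they recover the exponent of [1] by refining its recursion.

The aim here is to remove the exponential moment altogether. Section II recalls how integrals behave under a triangular substitution. Section III derives the estimation bounds from this and the Cauchy–Schwarz inequality in the plane, and section IV deduces the regret bound. No result from the cited papers is assumed.

Theorem 4 of [1] is false as printed, so the statement proved here differs from it in two ways.

1. *Time index.* The exponent $t/2$ belongs to the estimate whose sums have $t$ terms. This is the estimate treated in the proof in [1], while the statement there has $t-1$ terms (Appendix A).
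2. *Noise.* Sub-Gaussian noise is not sufficient, either for the estimation bounds or for the regret bound (Appendix B). The inequality that produces the decay in [1] holds only for Gaussian variables (Appendix C). The Gaussian case is covered in full below.

## II. NOTATION AND PRELIMINARIES

The Euclidean norm is written $|\cdot|$, and $\|x\|_q=(\mathbb E|x|^q)^{1/q}$. The only tool is a standard fact from calculus.

*Proposition 1:* Let $v_k=c_kw_k+g_k(w_0,\dots,w_{k-1})$ for $k=0,\dots,t$, with constants $c_k>0$ and measurable functions $g_k$. Then, for measurable $F\ge0$,

$$\int_{\mathbb R^{t+1}}F(v(w))\,dw=\frac1{c_0\cdots c_t}\int_{\mathbb R^{t+1}}F(v)\,dv .$$

*Proof.* By Tonelli's theorem we may integrate in the order $w_t,w_{t-1},\dots,w_0$. At each step $w_k\mapsto v_k$ is an affine substitution with slope $c_k$. □

## III. ESTIMATION ERROR BOUNDS IN FINITE TIME

Let $a\in\mathbb R$ and

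$$x_{k+1}=ax_k+u_k+w_k,\qquad x_0=0, \tag{1}$$

where each $u_k$ is a measurable function of $x_0,\dots,x_k$. Put

$$X_t=\sum_{k=1}^t x_k^2,\qquad Y_t=\sum_{k=1}^t w_kx_k .$$

With the indexing of [1], the least squares estimate and its error are

$$\widehat a_{t+1}=\frac1{X_t}\sum_{k=1}^t(x_{k+1}-u_k)x_k,\qquad e_t=\widehat a_{t+1}-a=\frac{Y_t}{X_t}. \tag{2}$$

If $w_0$ has a density, then $X_t\ge x_1^2>0$ almost surely. On the exceptional set, put $\widehat a_{t+1}=0$.

*Theorem 2:* Let $t\ge1$. Suppose that $w_0,\dots,w_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, or more generally that $w=(w_0,\dots,w_t)$ has density $f(|w|)$ with $f$ nonincreasing. Then

$$\mathbb P\big[|e_t|>\rho\big]\le 2(1+\rho^2)^{-t/2} \tag{3}$$

for all $\rho>0$, and

$$\mathbb E\,e_t^{2p}\le\frac{2^{p+1}p!}{(t-2)(t-4)\cdots(t-2p)} \tag{4}$$

for all positive integers $p$ with $t\ge 2p+1$.

*Remark 1.* The numbers $w_k-\rho x_k$ used below are the residuals for the parameter value $a+\rho$. Passing to them is the classical likelihood ratio shift. Pairing $w_k$ with $x_{k+1}^2$ is the idea behind [1, Lemma 5]. The step that I have not seen elsewhere is to merge the residual and the next state into one coordinate, so that the bound appears as a Jacobian.

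*Proof of Theorem 2.* Put $c=\sqrt{1+\rho^2}$ and define

$$v_k=\frac{(w_k-\rho x_k)+\rho^2x_{k+1}}{c}\quad(0\le k<t),\qquad v_t=w_t-\rho x_t . \tag{5}$$

By (1), both $x_k$ and $x_{k+1}-w_k$ are measurable functions of $w_0,\dots,w_{k-1}$. Hence Proposition 1 applies, with $c_0=\dots=c_{t-1}=c$ and $c_t=1$.

For $k<t$, the Cauchy–Schwarz inequality with the unit vector $(1,\rho)/c$ gives $v_k^2\le(w_k-\rho x_k)^2+\rho^2x_{k+1}^2$. Since $x_0=0$, summation yields

$$|v|^2\le\sum_{k=0}^t(w_k-\rho x_k)^2+\rho^2X_t=|w|^2-2\rho\,(Y_t-\rho X_t). \tag{6}$$

Thus $e_t>\rho$ implies $|v|\le|w|$, and

$$\mathbb P[e_t>\rho]=\int_{\{e_t>\rho\}}f(|w|)\,dw\le\int_{\mathbb R^{t+1}} f(|v(w)|)\,dw=c^{-t}.$$

Replacing $\rho$ by $-\rho$ in (5) and (6) gives $\mathbb P[e_t<-\rho]\le c^{-t}$. This proves (3).

As in [1], the moments follow by integrating the tail. Euler's beta integral gives

$$\mathbb E\,e_t^{2p}=\int_0^\infty py^{p-1}\,\mathbb P[e_t^2>y]\,dy\le\int_0^\infty\frac{2p\,y^{p-1}}{(1+y)^{t/2}}\,dy=\frac{2\,p!\,\Gamma(t/2-p)}{\Gamma(t/2)},$$

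which is (4). □

## IV. REGRET OF THE SELF-TUNING CONTROLLER

Now take $u_0=u_1=0$ and $u_k=-\widehat a_kx_k$ for $k\ge2$. Then

$$x_{k+1}=w_k-e_{k-1}x_k,\qquad k\ge2. \tag{7}$$

Equation (6) of [1] has a plus sign here. That corresponds to $u_k=(\widehat a_k-2a)x_k$, which Theorem 2 also covers, and none of the estimates below depends on the sign.

*Theorem 3:* Let $w_0,w_1,\dots$ be independent $N(0,1)$ variables. For every $a\in\mathbb R$ and $t\ge10$, the closed loop satisfies

$$\mathbb E\,x_t^2\le1+\frac{576\,(t-2)}{(t-9)^2}.$$

*Remark 2.* This implies the bound $1+704(t-2)^2/(t-9)^3$ of [1, Theorem 6], with no shift of the time index. Iterating (7) and applying Cauchy–Schwarz to $Y_t$ are ideas from [1]. The negative moments of $X_t$ used there are not needed.

*Proof of Theorem 3.* Put $n=t-2$, $m=n-7\ge1$ and $R=(w_1^2+\dots+w_n^2)^{1/2}$. Since $w_{n+1}$ is independent of $e_nx_{n+1}$,

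$$\mathbb E\,x_t^2=1+\|e_nx_{n+1}\|_2^2 .$$

Two applications of (7) give

$$e_nx_{n+1}=e_nw_n-e_{n-1}e_nw_{n-1}+e_{n-1}e_{n-2}\,(e_nx_{n-1}).$$

Here $|w_{n-1}|\le R$ and $|e_nx_{n-1}|\le|Y_n|/\sqrt{X_n}\le R$. Hölder's inequality, with $\frac16+\frac14+\frac1{12}=\frac12$, therefore shows that

$$\|e_nx_{n+1}\|_2\le\|e_n\|_4\|w_n\|_4+\|e_{n-1}\|_6\big(\|e_n\|_4+\|e_{n-2}\|_4\big)\|R\|_{12}.$$

Since $n\ge8$, we may use (4) with $p=2$ and $p=3$ to get

$$\|e_n\|_4,\ \|e_{n-2}\|_4\le\frac2{\sqrt m},\qquad\|e_{n-1}\|_6\le\frac{96^{1/6}}{\sqrt m}\le\frac{2.2}{\sqrt m}.$$

Moreover $\|w_k\|_4\le\|w_k\|_{12}=10395^{1/12}\le2.2$. The triangle inequality for $\|R^2\|_6$ then gives $\|R\|_{12}\le2.2\sqrt n$. As $m\le n$,

$$\|e_nx_{n+1}\|_2\le\frac{4.4}{\sqrt m}+\frac{19.36\sqrt n}{m}\le\frac{24\sqrt n}{m}.$$

Squaring finishes the proof. □

## V. CONCLUSIONS AND EXTENSIONS

The estimation bound is a comparison of volumes. The feedback law enters only below the diagonal of the substitution (5), which explains why it has no effect on the result.

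The same substitution gives a bound that is uniform in time. For independent $N(0,\sigma^2)$ noise,

$$\mathbb P\Big[\sup_{s\ge t}|e_s|>\rho\Big]\le2(1+\rho^2)^{-t/2}.$$

To see this, fix $T\ge t$ and let $\tau$ be the first $s\in[t,T]$ with $e_s>\rho$, or $T$ if there is none. Keep $v_k$ for $k<t$, and put $v_k=w_k-\rho x_k\mathbf 1_{\{k\le\tau\}}$ for $t\le k\le T$. The event $\{k\le\tau\}$ is determined by $w_0,\dots,w_{k-1}$, so the Jacobian is still $c^t$. Since $X_t\le X_\tau$, we have $|v|^2\le|w|^2-2\rho(Y_\tau-\rho X_\tau)$. Hence $\mathbb P[e_\tau>\rho]\le c^{-t}$. Let $T\to\infty$ and treat the other sign in the same way.

For sub-Gaussian noise, a valid bound must also reflect how spread out the noise is. The known argument of [2] and [3] supplies one. Let the $w_k$ be independent with $\mathbb E\exp(\theta w_k)\le\exp(\theta^2/2)$ for all real $\theta$, and put

$$\gamma=\sup_{k,\,z}\ \mathbb E\exp\big[-\rho^2(w_k+z)^2/2\big].$$

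Successive conditioning gives $\mathbb E\exp(\pm\rho Y_t-\rho^2X_t/2)\le1$ and $\mathbb E\exp(-\rho^2X_t/2)\le\gamma^t$. By the Markov and Cauchy–Schwarz inequalities,

$$\mathbb P\big[|Y_t|\ge\rho X_t\big]\le\sum_\pm\mathbb E\exp\big[(\pm\rho Y_t-\rho^2X_t)/2\big]\le2\gamma^{t/2}.$$

If the $w_k$ share a nonconstant distribution, then $\gamma<1$, because the expectation is continuous in $z$, is below one and vanishes at infinity. Exponential decay independent of the feedback law therefore survives, at a rate that depends on the distribution.

## APPENDIX: CORRECTIONS AND COUNTEREXAMPLES

The proofs above do not use this appendix.

*A. The time index.* As printed, [1, Theorem 4] asserts that $\mathbb P[|e_t|>\rho]\le2(1+\rho^2)^{-(t+1)/2}$ and that $\mathbb E\,e_{2p}^{2p}<\infty$. Both claims fail for standard Gaussian noise.

Take $a=0$ and $u_k\equiv0$, so that $x_k=w_{k-1}$. For $0<\varepsilon\le1$, the event

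$$w_0,\dots,w_{t-1}\in[\varepsilon,2\varepsilon],\qquad w_t>1$$

has probability at least $C_t\varepsilon^t$, with $C_t>0$ independent of $\varepsilon$. On this event $Y_t>\varepsilon$ and $X_t\le4t\varepsilon^2$. Choosing $\varepsilon=1/(4t\rho)$ gives

$$\mathbb P[e_t>\rho]\ge C_t(4t\rho)^{-t}\qquad\text{for }\rho\ge1,$$

which contradicts both claims. It also shows that the exponent in (3) and the range $t\ge2p+1$ in (4) are best possible.

*B. Sub-Gaussian noise.* Let the $w_k$ be independent and uniform on $\{\pm\varepsilon,\pm1\}$, where $0<\varepsilon<1$. This is the law of $\frac{1+\varepsilon}2s+\frac{1-\varepsilon}2s'$ for independent random signs $s,s'$. It is therefore sub-Gaussian, with variance proxy equal to its variance $(1+\varepsilon^2)/2\le1$.

Fix $a$ and $t\ge2$, and use the controller of section IV. For either fixed choice of sign, the event

$$w_0=\dots=w_{t-2}=\varepsilon,\qquad w_{t-1}=\pm\varepsilon,\qquad w_t=1$$

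has probability $4^{-t-1}$. On this event, scaling shows that $e_{t-1}$ and the numbers $\xi_k=x_k/\varepsilon$, $k\le t$, do not depend on $\varepsilon$. Choose the sign so that $\xi_t\ne0$. As $\varepsilon\to0$,

$$|e_t|=\frac{|\xi_t+O(\varepsilon)|}{\varepsilon(\xi_1^2+\dots+\xi_t^2)}\to\infty,\qquad x_{t+1}\to1 .$$

Hence, for every $\rho$, we have $\mathbb P[|e_t|>\rho]\ge4^{-t-1}$ once $\varepsilon$ is small. Also $\mathbb E\,e_t^{2p}\to\infty$ and $\mathbb E\,x_{t+2}^2\ge\mathbb E(e_tx_{t+1})^2\to\infty$. No change of constants or time index can make Theorems 4 and 6 of [1] hold for all sub-Gaussian noise.

*C. The step that requires Gaussian noise.* For a zero mean sub-Gaussian $x$ with unit variance proxy, Proposition 2 of [1] states that

$$\mathbb E\exp\big[\theta(x+y)^2\big]\le\frac1{\sqrt{1-2\theta}}\exp\Big(\frac{\theta y^2}{1-2\theta}\Big)\qquad\text{for all }y\in\mathbb R. \tag{8}$$

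Its proof needs $\theta>0$, but it is applied with $\theta=-\rho^2/2$.

In fact, if (8) holds for a single $\theta<0$, then $x$ is $N(0,1)$. The right hand side equals $\mathbb E\exp[\theta(g+y)^2]$ with $g\sim N(0,1)$. Both sides are continuous in $y$ and have integral $\sqrt{\pi/|\theta|}$, so they coincide. Take Fourier transforms in $y$ and cancel the transform of $\exp(\theta y^2)$, which has no zeros. It follows that $x$ and $g$ have the same characteristic function. □
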